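# One-Class Clustering under an Average-Cost Budget: A Logarithmic Approximation for Large Clusters, Optimal under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

One-class clustering can be posed with a size, asking for the cheapest cluster, or with a budget, asking for the largest cluster whose cost stays within it. We study the budgeted problem for the average squared Euclidean distance. If a constant fraction of the $n$ points fits the budget, our randomized polynomial-time algorithm finds $\Omega(n/\log n)$ points that fit the same budget, in any dimension. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH) this order is optimal, even when 99% of the points fit. Finding 1% of the points on such inputs is NP-hard. Without the promise of a constant fraction, randomized ETH rules out an $n^{1-\epsilon}$ approximation for both the average and the maximum distance. The algorithm extends to Bregman divergences of bounded curvature, with an arbitrarily small excess over the budget.

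## 1. Introduction

In many datasets only part of the data is coherent. A biologist may want as many genes as possible whose average correlation with a common profile reaches a given level. Here the user knows the required quality, and the size of the cluster is what has to be discovered.

Following Crammer and Chechik (2004), Gupta and Ghosh (2005) formulated one-class clustering with either a prescribed size or a prescribed cost. They combined a global search over data points with a local search, and recommended the average distance as the cost. Their optimality bounds concern the cost at a fixed size. The two formulations are interchangeable for exact optimization, but a bound on cost says nothing about how many points can be found within a budget.

Other work leaves this question open. For Euclidean data, the fixed-size problem has approximation schemes for the maximum distance (Bădoiu et al., 2002) and for the average squared distance (Shenmaier, 2012). They exceed the budget by a factor $1+\epsilon$, which in dimension $d$ inflates the volume of the corresponding ball by $(1+\epsilon)^{d/2}$. Ageev et al. (2017) find half of the optimal size when the *sum* of squared distances is bounded. Dropping half of the points can halve a sum, but may leave an average almost unchanged. For balls of fixed radius, Ben-David et al. (2000) proved NP-hardness within some constant factor. Gao et al. (2025) excluded every constant factor under the Small Set Expansion hypothesis.

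We show that the price of respecting an average-cost budget is logarithmic when the best cluster is large. For squared Euclidean distance we prove three results.

1. If $\alpha n$ points fit the budget, a randomized algorithm finds $e^{-O(1/\alpha)}n/\log n$ points that fit it. For fixed $\alpha$ it takes polynomial time.
2. Even if $(1-\epsilon)n$ points fit, finding $\epsilon n$ points is NP-hard. Finding $\omega(n/\log n)$ points in polynomial time contradicts randomized Gap-ETH.
3. Under randomized ETH, no polynomial-time algorithm finds $n^\epsilon$ points whenever $ne^{-O(\sqrt{\log n})}$ points fit. This also holds for the maximum distance, that is, for the densest ball problem.

The logarithm has the same source in the first two results. A few points far below the budget can pay for many points slightly above it. The optimal center may collect this surplus from $\log n$ scales at once, while a random center can be tuned to only one.

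Section 2 defines the problem. Section 3 gives the global search, the local search and their combination. Section 4 proves the lower bounds, and Section 5 treats Pearson distance and other divergences.

## 2. Cost Function

Let $Z$ be a list of points $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge2$. For a nonempty cluster $G\subseteq[n]$, put

$$Q_{AD}(G)=\min_c\frac1{|G|}\sum_{i\in G}D(x_i,c),\qquad Q_{MD}(G)=\min_c\max_{i\in G}D(x_i,c).$$

**Definition 1:** *Given a budget $q_{max}$, find a largest cluster of cost at most $q_{max}$. Its size is denoted by* OPT.

This is Definition 2 of Gupta and Ghosh (2005). The cost is $Q_{AD}$ unless stated otherwise. We assume $q_{max}>0$, since a zero budget only requires counting duplicates.

**Choice of Distance Measure:** Through Section 3, $D$ is the Bregman divergence
$$D(x,c)=\phi(x)-\phi(c)-\langle\nabla\phi(c),x-c\rangle,$$
where $\phi$ is twice continuously differentiable on $\mathbb R^d$ and $0\prec lI\preceq\nabla^2\phi\preceq uI$. Put $\kappa=u/l$. Rescaling $\phi$ and the budget, we take $u=2$, so that
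$$\|x-c\|^2/\kappa\le D(x,c)\le\|x-c\|^2.$$
Squared Euclidean distance has $\kappa=1$.

If $\nabla\phi(c)=\nabla\phi(m)+2w$, expanding the definition gives $D(x,c)=D(x,m)-2\langle x-m,w\rangle+D(m,c)$. Strong convexity then yields

$$\|c-m\|\le\kappa\|w\|,\qquad D(x,c)\le D(x,m)-2\langle x-m,w\rangle+\kappa\|w\|^2.\tag{1}$$

**Properties of $Q_{AD}$:** Suppose $\mathrm{OPT}\ge s$, and put $\alpha=s/n$. Keeping the $s$ points of an optimal cluster that are closest to its center gives a cluster $S$ of size $s$ within the budget. Let $c^*$ be its mean. The algorithm knows $s$, but not $S$ or $c^*$.

We work with the budget $q=(1+\tau)q_{max}$, where $0<\tau<1$. The excess will be removed in the Euclidean case. The identity $\sum_SD(x_i,c)=\sum_SD(x_i,c^*)+sD(c^*,c)$ (Banerjee et al., 2005) gives, for every $c$,

$$\frac1n\sum_{i\in S}\big(D(x_i,c)-q\big)\le\alpha\big(\|c-c^*\|^2-\tau q_{max}\big).\tag{2}$$

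To *examine* a center $c$ is to sort the points by $D(x_i,c)$ and record the longest prefix whose average is at most $q$. Writing $t_+=\max(t,0)$, define the *surplus* at $c$ by
$$P(c)=\frac1n\sum_{i=1}^n\big(q-D(x_i,c)\big)_+.$$
For a parameter $0<\gamma\le\alpha$, call $c$ *good* if $\|c-c^*\|^2\le\tau q_{max}$ or $P(c)\ge\gamma\|c-c^*\|^2$.

**Proposition 2.1.** *Examining a good center records at least $\lfloor\gamma n/2\rfloor$ points.*

*Proof.* In the first case, (2) shows that at least $s$ points are recorded. In the second, put $\theta=\gamma/(\alpha+\gamma)$ and
$$\omega_i=\theta\,\mathbf 1[i\in S]+(1-\theta)\,\mathbf 1[D(x_i,c)\le q].$$
By (2),
$$\frac1n\sum_i\omega_i\big(D(x_i,c)-q\big)\le\theta\alpha\|c-c^*\|^2-(1-\theta)P(c)\le0.$$
The weights lie in $[0,1]$ and sum to at least $\theta s\ge\gamma n/2$. The average of the $\lfloor\gamma n/2\rfloor$ smallest distances is therefore at most the weighted average, which is at most $q$. □

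## 3. Algorithms

It suffices to examine one good center. We maintain a list of candidates and a scale $V$, with some candidate within distance $\sqrt V$ of $c^*$. The local search reduces $V$ but lengthens the list, and the global search shortens the list again.

The design borrows two ideas from list-decodable mean estimation. Sets of small covariance limit the number of candidates (Charikar et al., 2017), and the leading eigenspace of a reweighted covariance guides a descent (Cherapanamjeri et al., 2020). Those methods assume a covariance bound on the cluster. We have none, and instead show that a failed descent produces surplus.

Fix
$$\delta=\frac\alpha{256},\qquad k=\Big\lceil\frac{26\kappa}\delta\Big\rceil,\qquad R=\frac{46\sqrt{k\delta}}\alpha,\qquad p_0=e^{-13\kappa/\delta}.$$
Let $\Lambda$ consist of the numbers $1,2,4,\dots$ that are at most $\sqrt{1+12n/\delta}$. Since $\alpha\ge1/n$, we have $|\Lambda|=O(\log n)$. Set
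$$\gamma=\frac{p_0\delta}{12\kappa|\Lambda|}\ge\frac{e^{-O(\kappa/\alpha)}}{\log n}.$$

### 3.1. Global Search: Pruning

Call $m$ *tight at scale $V$* if some $B\subseteq[n]$ satisfies

$$|B|\ge s/2,\qquad\frac1n\sum_{i\in B}(x_i-m)(x_i-m)^\top\preceq32k\delta V\,I.\tag{3}$$

**Proposition 3.1.** *A set of centers that are tight at scale $V$, with pairwise distances above $R\sqrt V$, has at most $4/\alpha$ members.*

*Proof.* Take two such centers $m,m'$, with sets $B,B'$, and let $\xi$ be the unit vector along $m-m'$. For every $i$,
$$\|m-m'\|^2\le2\langle x_i-m,\xi\rangle^2+2\langle x_i-m',\xi\rangle^2.$$
Summing over $B\cap B'$ gives $|B\cap B'|/n\le128k\delta/R^2\le\alpha^2/16$.

Suppose there are $t=\lceil4/\alpha\rceil\le5/\alpha$ such centers. By inclusion–exclusion, their sets cover a fraction at least $t\alpha/2-t^2\alpha^2/32\ge2-25/32>1$ of the data, a contradiction. □

### 3.2. Local Search: Probe

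Given a center $m$ and a scale $V$, put
$$a_i=x_i-m,\qquad b_i=\big(D(x_i,m)-q\big)_++V,\qquad A=\{i:b_i\le3nV\}.$$
We choose the covariance of a random step from
$$\mathcal K=\{\Gamma:\ 0\preceq\Gamma\preceq(V/k)I,\ \operatorname{tr}\Gamma\le V\}.$$
For $\Gamma\in\mathcal K$, let $\sigma_i^2=a_i^\top\Gamma a_i$, $r_i=\sqrt{b_i^2+\sigma_i^2}$ and $h_i=r_i-b_i$. Define
$$\Psi(\Gamma)=\frac1n\sum_{i\in A}h_i,\qquad M=\nabla\Psi(\Gamma)=\frac1n\sum_{i\in A}\frac{a_ia_i^\top}{2r_i}.$$
The function $\Psi$ is concave. We maximize it accurately enough that

$$\langle M,\Gamma'\rangle\le\langle M,\Gamma\rangle+\delta V\qquad\text{for all }\Gamma'\in\mathcal K.\tag{4}$$

**Algorithm 1** Probe$(m,V)$

1. Examine $m$, and compute $\Gamma\in\mathcal K$ satisfying (4).
2. For each $\lambda\in\Lambda$, repeat $\lceil2n/p_0\rceil$ times: draw $g\sim\mathcal N(0,\Gamma)$ and examine the center $c$ with $\nabla\phi(c)=\nabla\phi(m)+2\lambda\sqrt{\delta/\kappa}\,g$.
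3. Report "tight" if $B=\{i\in A:r_i\le8V\}$ satisfies (3).
4. Return the span $U$ of the top $\min(k,d)$ eigenvectors of $M$.

The report and the subspace do not depend on the random draws.

**Lemma 3.2.** *If $\|m-c^*\|^2\le V$, at least one of the following holds.*

*(i) Probe examines a good center with probability at least $1-e^{-n}$.*

*(ii) Probe reports "tight", and $c^*$ is within $\sqrt V/4$ of $m+U$.*

*Proof.* If $m$ is good then (i) holds, so assume $P(m)<\gamma V\le\alpha V$. By (2),

$$\frac1n\sum_{i\in S}b_i\le\frac1n\sum_{i\in S}\big(D(x_i,m)-q\big)+P(m)+\alpha V\le3\alpha V.\tag{5}$$

In particular $S\subseteq A$.

*Case 1: $\Psi(\Gamma)\le\delta V$.* Since $\sigma_i^2=h_i(r_i+b_i)\le2r_ih_i$, we have $\langle M,\Gamma\rangle\le\Psi(\Gamma)\le\delta V$. Apply (4) with $\Gamma'$ equal to $V/k$ times the projection onto $U$. The eigenvalues of $M$ on $U$ sum to at most $2k\delta$. Hence $M\preceq2k\delta I$, and $M\preceq2\delta I$ on $U^\perp$.

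By (5), $\frac1n\sum_Sr_i\le3\alpha V+\delta V\le4\alpha V$. So at least half of $S$ lies in $B$. Also $\frac1n\sum_Ba_ia_i^\top\preceq16VM\preceq32k\delta VI$, and Probe reports "tight".

We have $\alpha(c^*-m)=\frac1n\sum_Sa_i$. For a unit vector $\xi\perp U$, Cauchy–Schwarz gives
$$\alpha^2\langle c^*-m,\xi\rangle^2\le\Big(\frac1n\sum_{i\in S}2r_i\Big)\,\xi^\top M\xi\le16\alpha\delta V=\frac{\alpha^2V}{16}.$$
This proves (ii).

*Case 2: $\Psi(\Gamma)>\delta V$.* The indices $i\in A$ with $h_i\ge\delta V/2$ contribute at least $\delta V/2$ to $\Psi$. For these indices put $t_i=\sigma_i/h_i$. Then
$$t_i^2=1+2b_i/h_i\in[1,\,1+12n/\delta].$$
Group them by the $\lambda\in\Lambda$ with $\lambda\le t_i<2\lambda$. Some group $C$ satisfies

$$\frac1n\sum_{i\in C}h_i\ge\frac{\delta V}{2|\Lambda|}.\tag{6}$$

Fix its $\lambda$. For $i\in C$,
$$b_i\le t_i\sigma_i/2\le\lambda\sigma_i,\qquad\lambda^2\delta V\le2\lambda^2h_i\le2\lambda\sigma_i.$$

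For one draw of $g$, let $E_i$ be the event that $\langle a_i,g\rangle\ge5\sqrt{\kappa/\delta}\,\sigma_i$ and $\|g\|^2\le4V$. As $\kappa/\delta\ge256$, the standard lower bound on the normal tail gives the first condition probability at least $2p_0$. We have $\mathbb E\|g\|\le\sqrt V$ and $\Gamma\preceq(V/k)I$. By Gaussian concentration, the second condition fails with probability at most $e^{-k/2}\le p_0$. Thus $\Pr[E_i]\ge p_0$.

On $E_i$, inequality (1) with $w=\lambda\sqrt{\delta/\kappa}\,g$ gives
$$q-D(x_i,c)\ge10\lambda\sigma_i-b_i-4\lambda^2\delta V\ge\lambda\sigma_i\ge\lambda^2h_i.$$

The variable $Y=\sum_Ch_i\mathbf 1[E_i]\big/\sum_Ch_i$ lies in $[0,1]$ and has mean at least $p_0$. So $Y\ge p_0/2$ with probability at least $p_0/2$. When this happens $\|g\|^2\le4V$, and (6) and (1) give
$$P(c)\ge\frac{p_0\lambda^2\delta V}{4|\Lambda|},\qquad\|c-c^*\|^2\le2V+8\kappa\delta\lambda^2V\le3\kappa\lambda^2V.$$
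Hence $c$ is good. The repetitions in Step 2 give (i). □

### 3.3. Hybrid Search

As in the global search of Gupta and Ghosh (2005), the initial candidates are the data points. Put $J=\lceil\log_2(R+1)\rceil+1$.

**Algorithm 2** Budgeted Hybrid Search

1. Set $L=Z$ and $V=\kappa q_{max}$.
2. While $V>\tau q_{max}$:
   - *Prune.* Run Probe$(m,V)$ for each $m\in L$. Replace $L$ by a maximal subset of the centers reported tight that has pairwise distances above $R\sqrt V$. Multiply $V$ by $(R+1)^2$.
   - *Refine, $J$ times.* For each $m\in L$, obtain $U$ from Probe$(m,V)$. Replace $m$ by the points within $2\sqrt V$ of it on a cubic grid in $m+U$ of spacing $\sqrt V/(2\sqrt k)$. Then divide $V$ by 4.
3. Examine each $m\in L$. Return the largest cluster recorded, or a single point if none was recorded.

**Theorem 3.3.** *Let $\phi$ be as in Section 2, with $\phi$, $\nabla\phi$ and $(\nabla\phi)^{-1}$ available for evaluation. Given $s=\alpha n\le\mathrm{OPT}$, Algorithm 2 returns a cluster of cost at most $(1+\tau)q_{max}$. With probability at least $1-e^{-n}$, its size is at least*
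$$e^{-O(\kappa/\alpha)}\,\frac n{\log n}.$$
*It uses $(2\kappa/\alpha)^{O(\kappa/\alpha)}\operatorname{poly}(n,d,\log(1/\tau))$ operations. For squared Euclidean distance and rational input, the cost can be kept at most $q_{max}$, in time $(2/\alpha)^{O(1/\alpha)}$ times a polynomial in the input length.*

*Proof.* We track a candidate $m\in L$ with $\|m-c^*\|^2\le V$. One exists initially, because some point of $S$ has $D(x_i,c^*)\le q_{max}$. The lists evolve deterministically. If alternative (i) of Lemma 3.2 ever holds for the tracked candidate, a good center is examined with the required probability.

Otherwise (ii) holds at each of its probes. In a pruning step it is reported tight, so by maximality some survivor lies within $(R+1)\sqrt V$ of $c^*$. In a refining step, some grid point lies within $\sqrt V/4$ of the projection of $c^*$ onto $m+U$. Its squared distance from $c^*$ is at most $V/8$. So a candidate can be tracked to the end, where $V\le\tau q_{max}$ makes it good.

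By Proposition 2.1, the output has at least $\max(1,\lfloor\gamma n/2\rfloor)\ge\gamma n/4$ points.

Each pass divides $V$ by at least 4, so there are $O(\log(2\kappa/\tau))$ passes. A pruned list has at most $4/\alpha$ members by Proposition 3.1. Each grid has $2^{O(k)}$ points by a volume comparison. Every list after the first therefore has at most $(4/\alpha)2^{O(kJ)}=(2\kappa/\alpha)^{O(\kappa/\alpha)}$ members.

For $i\in A$ we have $b_i\ge V$ and $\|a_i\|^2\le\kappa(q+3nV)$. Along any segment in $\mathcal K$, parametrized by $[0,1]$, the second derivative of $\Psi/V$ is thus at most $F=\operatorname{poly}(n,\kappa,1/\tau)\ge1$ in absolute value. A violation of (4) would allow an improvement of $\Psi/V$ by $\delta^2/(2F)$. So the ellipsoid method achieves (4) in polynomial time.

In the Euclidean case, scale the input so that the coordinates and $q_{max}$ are integers. The cost of $t$ points is then a multiple of $1/t^2$. With $\tau=1/(2n^2q_{max})$, cost at most $q$ implies cost at most $q_{max}$. Polynomially many bits suffice for the eigenvectors, grid points and Gaussian draws. The errors are absorbed by the gap between $V/8$ and $V/4$ and by a constant factor in $\gamma$. Recorded clusters are checked exactly. □

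## 4. Hardness Results

In this section $D$ is squared Euclidean distance. For fixed $\zeta>0$, *Gap-3SAT* asks whether a 3-CNF formula with $N$ clauses is satisfiable or is *far*, meaning that every assignment violates at least $\zeta N$ clauses. It is NP-hard for some $\zeta$ (Arora et al., 1998).

*Randomized ETH* states that, for some $\eta>0$, no bounded-error algorithm solves 3SAT in time $O(2^{\eta N})$. *Randomized Gap-ETH* states the same for Gap-3SAT with some $\zeta$ (Dinur, 2016; Manurangsi & Raghavendra, 2017).

### 4.1. Large Clusters

**Theorem 4.1.** *For each $\zeta>0$ there is a constant $C$ with the following property. Given a formula with $N$ clauses and an integer $2\le K\le N/C$, one can construct $n\ge K$ rational points and a budget, in deterministic time $(N/K)^{O(K)}$, such that:*

- *if the formula is satisfiable, $\mathrm{OPT}\ge(1-K^{-2})n$;*
- *if the formula is far, $\mathrm{OPT}\le234\,n/K$.*

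We encode the formula by a subspace, test its vectors at $K$ scales, and turn the tests into points. The subspace encoding follows Guruswami et al. (2016) and Briët et al. (2017), who use the smooth games of Khot (2002). Lemma 4.2 obtains exponentially small error at a constant rate of smoothing, which is what allows $K$ to be as large as $\log n$.

**The subspace:** In the clause–variable game, one player receives a uniformly random clause and answers with a satisfying assignment to it. The other receives a uniformly random variable of that clause and answers with a value. They win if the answers agree. For a far formula they win with probability at most $1-\zeta/3$. By Raz (1998), there is $\beta=\beta(\zeta)<1$ such that they win all of $t$ parallel copies with probability at most $\beta^t$.

Fix a rational $0<p\le(1-\beta)/14$. Put $C=\lceil p^{-2}\rceil$ and, in this subsection, $k=CK$. Draw independent uniform clauses $\mathbf c=(c_1,\dots,c_k)$, and call the set $A=\{c_1,\dots,c_k\}$ the *full view*. Put each index into a set $I$ independently with probability $p$, and choose a uniform variable $z_i$ of $c_i$. The *partial view* is
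$$B=\big(\{c_i:i\notin I\},\ \{z_i:i\in I\}\big).$$
A *label* of a view is an assignment to the variables it mentions that satisfies its clauses. Each view has at most $7^k$ labels. Views are unordered, so there are only $(N/K)^{O(K)}$ of them.

Consider families $v=((w_A),(y_B))$ with one real vector for each view of positive probability, indexed by its labels. Let $H$ be the space of families satisfying
$$y_B(b)=\sum_{a\text{ extends }b}w_A(a)$$
whenever the clauses and variables of $B$ all occur in $A$. Give $H$ the Euclidean norm defined by $\|v\|^2=\mathbb E\|w_A\|_2^2+\mathbb E\|y_B\|_2^2$.

A satisfying assignment defines a vector $v^*\in H$ whose blocks are the indicators of its restrictions. It has $\|v^*\|^2=2$.

**Lemma 4.2.** *If the formula is far, every $v\in H$ satisfies $\mathbb E\|y_B\|_\infty\le16^{-K}\|v\|$.*

*Proof.* Choose a label $b(B)$ maximizing $|y_B(b)|$, and let $\varepsilon(B)$ be the sign of that entry. Views without labels contribute zero throughout. For a label $a$ of $A$, put
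$$f_{\mathbf c}(a)=\mathbb E\big[\varepsilon(B)\,\mathbf 1[a\text{ extends }b(B)]\ \big|\ \mathbf c\big].$$
By the definition of $H$ and Cauchy–Schwarz,
$$\mathbb E\|y_B\|_\infty=\mathbb E\langle w_A,f_{\mathbf c}\rangle\le\|v\|\,\big(\mathbb E\|f_{\mathbf c}\|_2^2\big)^{1/2}.$$

Draw partial views $B,B'$ independently given $\mathbf c$, with index sets $I,I'$. Then $\mathbb E\|f_{\mathbf c}\|_2^2$ is at most the expected number of labels of $A$ extending both $b(B)$ and $b(B')$.

Condition on $I$ and $I'$. A common extension is determined on each clause $c_i$ with $i\notin I\cap I'$, so there are at most $7^{|I\cap I'|}$ of them. Now also fix all random choices at indices outside $I\setminus I'$. Then $B$ depends only on the variables $z_i$, and $B'$ only on the clauses $c_i$, for $i\in I\setminus I'$. The labels $b(B)$ and $b(B')$ thus define strategies for $|I\setminus I'|$ copies of the game. A common extension exists only if all copies are won. Therefore
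$$\mathbb E\|f_{\mathbf c}\|_2^2\le\mathbb E\big[7^{|I\cap I'|}\beta^{|I\setminus I'|}\big]=\big(1+6p^2-p(1-p)(1-\beta)\big)^k\le(1-7p^2)^k\le e^{-7K}.$$
Finally, $e^{-7/2}<1/16$. □

**Tests at $K$ scales:** The next lemma gives tests that $v^*$ profits from at every scale.

**Lemma 4.3.** *In time $(N/K)^{O(K)}$ one can construct vectors $X_1,\dots,X_h\in H$ of norm at most $(N/K)^{O(K)}$ and numbers $0\le t_i\le4^K$ with the following property. The function*
$$W(v)=\frac1h\sum_{i=1}^h\big(2\langle X_i,v\rangle-t_i\big)_+$$
*satisfies $W(v^*)=1/2$ if the formula is satisfiable. If the formula is far, then $W(v)\le25(\|v\|^2+1)/K$ for all $v\in H$.*

*Proof.* For a partial view $B$ and a scale $T\in\{2,4,\dots,2^K\}$, let $\xi$ be a random vector indexed by the labels of $B$. Its entries are 4-wise independent. Each equals $T$ or $-T$ with probability $1/(2T^2)$ apiece, and is otherwise zero. Random polynomials of degree at most three over a binary field of size at least $\max(7^k,2\cdot4^K)$ provide a uniform sample space. Its size is $2^{O(k)}$ and is the same for all $B$ and $T$.

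Let $n_0$ be the number of partial views, and take $\lfloor2n_0\Pr[B]\rfloor$ copies of each $B$. The probabilities are computable by inclusion–exclusion within the stated time. There are at least $n_0$ copies in all, so $B$ accounts for a fraction at most $2\Pr[B]$ of them. For each copy, each scale and each sample $\xi$, create an index $i$ with
$$\langle X_i,v\rangle=T\langle\xi,y_B\rangle,\qquad t_i=T^2.$$
Every view that is used has probability at least $1/(2n_0)$, so $\|X_i\|^2\le2n_0\,16^K7^k$.

For $v^*$, the inner product $\langle\xi,y_B\rangle$ is a single entry of $\xi$. The summand is $T^2$ with probability $1/(2T^2)$ and zero otherwise. Hence $W(v^*)=1/2$.

For general $v$, fix $B$ and write $y=y_B$, $\nu=\|y\|_2$ and $F=\langle\xi,y\rangle$. Then $\mathbb EF^2=\nu^2$ and $\mathbb EF^4\le3\nu^4+T^2\|y\|_4^4$. For every real $x$ we have $(2x-1)_+\le\min(2|x|,2x^4)$. Consequently
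$$\mathbb E\big(2TF-T^2\big)_+\le\min\big(2T\nu,\ 6\nu^4/T^2+2\|y\|_4^4\big).$$
Use the first bound for $T\le\nu$ and the second for $T>\nu$. The two geometric series total at most $4\nu^2+8\nu^2$. The second bound is used only when $\nu<2^K$, and then $\|y\|_4^4\le\nu^3\|y\|_\infty\le8^K\|y\|_\infty$. Since $2K\le2^K$,
$$\sum_T\mathbb E\big(2TF-T^2\big)_+\le12\|y\|_2^2+16^K\|y\|_\infty.$$
For a far formula, averaging and applying Lemma 4.2 gives
$$W(v)\le\frac2K\big(12\|v\|^2+\|v\|\big)\le\frac{25}K\big(\|v\|^2+1\big).\qquad\square$$

*Proof of Theorem 4.1.* Put $q_0=1+\lceil9K^2\max_i\|X_i\|^2\rceil$. Replicate the list of Lemma 4.3 until $h\ge K(q_0+4^K+1)$, which does not change $W$. Append indices with $X_i=0$ and $t_i=0$ until there are $n=K^2h$ in all.

Define $x_i=(3KX_i,\ \pi_ie_i)\in H\oplus\mathbb R^n$, where $e_i$ is the $i$th unit vector and $\pi_i\ge0$ is chosen so that
$$\|x_i\|^2=q_0+t_i+\frac1{9K^2}.$$
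Then $\pi_i^2\le h/K$. The cost of a cluster is its average squared norm minus the squared norm of its mean. Also, $9K^2\|Y\|^2/s=\max_v\big[2\langle Y,v\rangle-s\|v\|^2/(9K^2)\big]$ for each $Y\in H$. So every cluster $G$ of size $s$ satisfies

$$s\big(q_0-Q_{AD}(G)\big)=\max_{v\in H}\Big[\sum_{i\in G}\big(2\langle X_i,v\rangle-t_i\big)-\frac{s(\|v\|^2+1)}{9K^2}\Big]+\frac1s\sum_{i\in G}\pi_i^2.\tag{7}$$

Suppose the formula is satisfiable. Let $G$ consist of the appended indices and those with $2\langle X_i,v^*\rangle>t_i$. Then $|G|\ge(1-K^{-2})n$. Taking $v=v^*$, the right side of (7) is at least $h/2-3n/(9K^2)=h/6$. Hence $Q_{AD}(G)\le q_0-1/(6K^2)$.

Suppose the formula is far and $Q_{AD}(G)\le q_0$. For the maximizer $v$ in (7),
$$\frac{s(\|v\|^2+1)}{9K^2}\le hW(v)+\frac hK\le\frac{26h}K\big(\|v\|^2+1\big).$$
Thus $s\le234Kh=234n/K$.

Take $q_{max}=q_0-1/(12K^2)$. Both conclusions survive writing the points in orthonormal coordinates and rounding to inverse-polynomial precision. The whole construction takes time $(N/K)^{O(K)}$. □

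**Corollary 4.4.** *Fix $0<\epsilon<1/2$. It is NP-hard to distinguish $\mathrm{OPT}\ge(1-\epsilon)n$ from $\mathrm{OPT}<\epsilon n$. On inputs with $\mathrm{OPT}\ge(1-\epsilon)n$, no bounded-error polynomial-time algorithm finds a cluster within the budget of size*

- *$n/(\log n)^{1-\epsilon}$, unless NP has bounded-error quasi-polynomial-time algorithms;*
- *$f(n)\,n/\log n$ for a function $f(n)\to\infty$, unless randomized Gap-ETH fails.*

*Proof.* A large constant $K$ gives NP-hardness. For the other claims, an algorithm that finds more than $234n/K$ points in the satisfiable case decides Gap-3SAT.

With $K=\lceil(\log N)^{1/\epsilon}\rceil$, the reduction is quasi-polynomial and $\log n=O(K^{1+\epsilon})$. Hence $(\log n)^{1-\epsilon}=o(K)$.

With $K=\lfloor\eta N\rfloor$ for a small constant $\eta$, we have $\log n=O(K\log(1/\eta))$. So $f(n)/\log n>234/K$ for large $N$. Gap-3SAT is then decided in time $2^{O(\eta\log(1/\eta)N)}$, and $\eta$ is arbitrarily small. □

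### 4.2. Small Clusters

We now drop the promise of a constant fraction. We start from protocols with unentangled proofs, as Barak et al. (2012) did for the $2\to4$ norm. Theorem 1 of Aaronson et al. (2009), with Lemmas 6 and 7 of Harrow and Montanaro (2013), gives the following.

*A 3-CNF formula with $N$ clauses can be mapped in time $2^{\sqrt N\operatorname{polylog}N}$ to a matrix $0\preceq M\preceq I$ on $\mathbb C^r\otimes\mathbb C^r$, where $r\ge N$. If the formula is satisfiable, $M$ fixes a unit vector $a\otimes b$. Otherwise $(a\otimes b)^*M(a\otimes b)\le1/N$ for all unit $a,b$.*

**Theorem 4.5.** *Assume randomized ETH. There is a constant $C'$ such that, for every $\epsilon>0$ and for either $Q_{AD}$ or $Q_{MD}$, no bounded-error polynomial-time algorithm distinguishes $\mathrm{OPT}\ge ne^{-C'\sqrt{\log n}}$ from $\mathrm{OPT}<n^\epsilon$. In particular, neither problem has an $n^{1-\epsilon}$ approximation for any $\epsilon>0$.*

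*Proof.* Put $n=r^{\lceil3/\epsilon\rceil}$, $t=10\sqrt{\ln n}$ and $\rho=4r$. Regard $\mathbb C^r\otimes\mathbb C^r$ as a real Euclidean space of dimension $2r^2$. Draw independent vectors $X_i=M(g_i\otimes g_i')$, where all real and imaginary parts of $g_i,g_i'$ are independent standard normals. With probability $1-o(1)$, every $\|X_i\|$ is at most $\rho$. Set
$$x_i=\Big(X_i,\ \sqrt{\rho^2-\|X_i\|^2}\,e_i\Big),\qquad q_{max}=\rho^2-3t^2.$$

For a unit vector $v$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Mv$, read as an $r\times r$ matrix. Then $\sum_j\sigma_j^2\le1$. By unitary invariance, $\langle X_i,v\rangle$ is distributed as $\sum_j\sigma_j(G_{j1}G_{j2}+G_{j3}G_{j4})$, with independent standard normals $G_{j\ell}$.

If the formula is satisfiable, take the fixed vector $v=a\otimes b$, for which $\sigma_1=1$. Then $\Pr[\langle X_i,v\rangle\ge2t]\ge\Pr[G_{11}\ge\sqrt t]^4=e^{-O(t)}$. With probability $1-o(1)$, at least $ne^{-O(t)}$ points satisfy this inequality. Each has squared distance at most $\rho^2-4t^2$ from the center $(2tv,0)$.

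If the formula is unsatisfiable, then $M^2\preceq M$ gives $\sigma_1\le\max_{a,b}\|M(a\otimes b)\|\le N^{-1/2}$ for every unit $v$. Put $\lambda=t/8$. Since $\ln n=o(N)$, we have $\lambda^2\sigma_1^2\le1/2$ for large $N$, and
$$\mathbb Ee^{\lambda\langle X_i,v\rangle}=\prod_j(1-\lambda^2\sigma_j^2)^{-1}\le e^{2\lambda^2}.$$
Let $s_0=\rho^2$. For a fixed $v$ and a fixed set of $s_0$ indices, the average of $\langle X_i,v\rangle$ reaches $t/2$ with probability at most $e^{-s_0t^2/32}\le n^{-3s_0}$.

Take a union bound over the at most $n^{s_0}$ sets and a $1/2$-net of the unit sphere of size at most $5^{2r^2}$. With probability $1-o(1)$, any $s_0$ of the $X_i$ have a mean of norm at most $t$. By averaging, the same holds for larger sets. The padding adds at most $\rho^2/s_0=1$ to the squared norm of the mean. Thus $|G|\ge s_0$ implies
$$Q_{MD}(G)\ge Q_{AD}(G)\ge\rho^2-t^2-1>q_{max}.$$
For large $N$ we have $s_0<n^\epsilon$. The gaps permit rounding to rational coordinates, and the reduction takes time $2^{o(N)}$. □

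## 5. Extension to Pearson Distance and Other Divergences

Let $\hat x$ denote a nonconstant vector $x$, centered across its coordinates and scaled to unit length. Pearson distance is $1-\langle\hat x,\hat c\rangle$. If the standardized points of $G$ have mean $\mu$, their optimal average Pearson distance is $1-\|\mu\|$, and their squared Euclidean cost is $1-\|\mu\|^2$. A Pearson budget $q_{max}<1$ is therefore equivalent to the Euclidean budget $1-(1-q_{max})^2$.

**The algorithm:** Theorem 3.3 applies to the standardized points with $\kappa=1$. The Pearson budget is met exactly if they are given as rational vectors. In general it is exceeded by at most $\sqrt\tau$, and the time is polynomial in $\log(1/\tau)$.

**The lower bounds:** In both reductions the points have norm at most $\operatorname{poly}(n)$, and the relevant costs differ from the budget by at least $1/\operatorname{poly}(n)$. This lets us transfer Corollary 4.4, and Theorem 4.5 for $Q_{AD}$, to other distances.

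For Pearson distance, map $x$ to the unit vector $(x,\sqrt{L^2-\|x\|^2})/L$. After multiplication by $L^2$, every cluster cost has changed by at most $\max_i\|x_i\|^4/L^2$. A polynomially large $L$ preserves the gap. Then embed the points isometrically in the hyperplane of vectors with coordinate sum zero, and round.

Now let $\phi(x)=\sum_jf(x_j)$ with $f$ strictly convex. Assume $f$ is three times continuously differentiable near a rational point $y_0$, and that $f''(y_0)$ is positive and rational. Map $x$ to $y_0\mathbf 1+\eta x$. The optimal center is still the mean. By Taylor's theorem, each cluster cost becomes its Euclidean cost times
$$\tfrac12f''(y_0)\,\eta^2\big(1+O(\eta\max_i\|x_i\|)\big).$$
An inverse-polynomial $\eta$ preserves the gap. This covers generalized KL divergence, Itakura–Saito distance and logistic loss.

## 6. Concluding Remarks

Fixing the size and fixing the cost lead to very different approximation problems. For average squared Euclidean distance, the first has an approximation scheme. For the second, when a constant fraction of the data fits the budget, the best polynomial-time guarantee is $\Theta(n/\log n)$ points under randomized Gap-ETH. This limit applies to every way of seeding a polynomial-time local search.

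The lower bounds concern budgets that are enforced exactly or to inverse-polynomial accuracy. The algorithm has large constants, and we make no claim about its practical performance. We have not determined the best dependence on $\alpha$, whether Theorem 4.5 can be based on $\mathrm P\ne\mathrm{NP}$, or whether the logarithmic guarantee holds for KL divergence without a curvature bound.
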